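# The Critical Learning Rate of Natural Gradient Descent for Sigmoidal Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse of the Fisher information matrix of a sigmoidal perceptron with Gaussian input grows like the cube of the weight norm. We ask for which learning rates the on-line natural gradient algorithm converges in spite of this growth. For the single-layer perceptron with at least two inputs, the critical rate is

$$\mu_t=\frac{\log t}{t\,(\log\log t)^{p_*}},$$

where $p_*$ is the probability that a training label lies outside the range of the sigmoid. With this exponent or a larger one, and also with the usual rate $1/t$, the algorithm converges almost surely from every initial point. With any smaller exponent, and with every Robbins–Monro rate $t^{-\delta}$, $\delta<1$, the weights run away to infinity with positive probability. Run-away also occurs in committee machines. At the rate $1/t$ the single-layer estimator attains the Cramér–Rao bound in distribution, while its mean square error grows at least doubly exponentially.

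## 1 Introduction

Natural gradient learning with the rate $1/t$ is commonly described as Fisher efficient [1]. Yang and Amari [13] made the algorithm explicit for perceptrons with Gaussian input, and compared its simulated error with the Cramér–Rao bound. The efficiency argument takes convergence for granted, as Martens [8] points out. The inverse formula in [13] shows that this is a serious assumption, because it makes the second moment of the update grow like $\|w\|^3$. In this paper we study exactly that algorithm, with no projection or damping, and locate the learning rate at which convergence breaks down.

Earlier results do not cover it. Recursive estimators of this form are classical [5], but the standard global criterion allows only quadratic growth [12, Corollary 4.1]. Zhou and Said [14] prove efficiency when the iterates remain in a compact neighborhood of the true parameter. Stochastic Newton and Gauss–Newton methods [2, 3] use a truncated or regularized running average of the matrix. Rattray and Saad [10] work in the limit of infinite input dimension.

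Informally, a neuron with a large weight norm $r$ responds to about one example in $r$, and each response multiplies $r$ by a factor of order $\mu_tr$. When $\mu_tr$ is large, the neuron recovers only if some update nearly cancels its weight vector. The critical rate is the one at which such cancellations cease to be inevitable. We find it by the Lyapunov function method for near-critical processes [9].

Section 2 describes the model. A single step of the algorithm is analyzed in Section 3. The main theorem is stated in Section 4.1 and proved in Sections 4.2–4.3, and its divergence part is carried over to committee machines in Section 4.4. Section 5 returns to the Cramér–Rao bound. The technical proofs are collected in the Appendix.

## 2 The Natural Gradient Algorithm

### 2.1 Model

Let $1\le m\le n$, $\theta=(w_1^T,\dots,w_m^T)^T$ and

$$f(x;\theta)=\sum_{i=1}^m\varphi(w_i^Tx),\qquad \varphi(y)=\tanh(y/2).$$

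This is a committee machine, and for $m=1$ it is the single-layer perceptron of [13, Section 6.1]. The examples are

$$z_t=f(x_t;\theta^*)+\xi_t,\qquad x_t\sim N(0,I_n),\quad \xi_t\sim N(0,\sigma^2),\quad \sigma>0,$$

with all $x_t,\xi_t$ independent of one another and of the initial value $\theta_1$. The Fisher information matrix is $G=A/\sigma^2$, where $A(\theta)=E[\nabla f\,\nabla f^T]$. The algorithm is

$$\theta_{t+1}=\theta_t+\mu_t\,\varepsilon_t\,A^{-1}(\theta_t)\nabla f(x_t;\theta_t),\qquad \varepsilon_t=z_t-f(x_t;\theta_t). \tag{1}$$

Given $\theta_t$ and $x_t$, the residual $\varepsilon_t$ is Gaussian with variance $\sigma^2$ and a mean in $[-2m,2m]$.

Call $\theta$ *regular* if $w_i\ne\pm w_j$ for $i\neq j$. At such a point $A$ is invertible. Indeed, a null vector gives an identity $\sum_i\varphi'(w_i^Tx)\,c_i^Tx=0$. Along almost every ray its terms have distinct exponential rates, so every $c_i$ is zero. We take $\theta_1$ regular. Since $\varepsilon_t$ has a conditional density, all iterates are then regular almost surely.

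We write $E_t$ for the expectation given $\theta_1$ and the examples before time $t$. Positive constants $c,C$ may depend on the model, the schedule and previously fixed constants, but not on $t$ or the current weights. The symbol $\asymp$ denotes equality up to such constants.

### 2.2 Growth of the inverse

For a weight vector $w$ put $r=\|w\|$ and $u=w/r$. By [13, Lemma 1], the corresponding diagonal block of $A$ is

$$d_1(r)(I-uu^T)+d_2(r)uu^T, \tag{2}$$

where $d_1(r)=E[\varphi'(rg)^2]$, $d_2(r)=E[\varphi'(rg)^2g^2]$ and $g\sim N(0,1)$. The substitution $y=rg$ gives

$$d_1(r)\asymp(1+r)^{-1},\qquad d_2(r)\asymp(1+r)^{-3}. \tag{3}$$

### 2.3 Learning rates

Throughout, $\mu_t>0$. We assume that for large $t$ the sequence $t\mu_t$ is nondecreasing, and that $t^\delta\mu_t$ is nonincreasing for some $\delta>1/2$. The natural gradient schedules used in [13] satisfy these conditions. It follows that $\sum\mu_t=\infty$, $\sum\mu_t^2<\infty$, $\mu_t\ge c/t$, and for large $t$

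$$1+\frac1{2t}\le\frac{\mu_{t-1}}{\mu_t}\le\frac t{t-1}. \tag{4}$$

For $0<p<1$ define

$$\ell_t=t\mu_t,\qquad \lambda_t=\log(3+\ell_t),\qquad q_t(p)=\frac1{\ell_t\lambda_t^{1+p}},\qquad \mathcal S(p)=\sum_t\frac{q_t(p)}t .$$

The sequence $q_t(p)$ is eventually nonincreasing.

## 3 One Step of the Single-Layer Algorithm

In this section $m=1$. The quantity that governs the algorithm is $R_t=\mu_tr_t$.

### 3.1 The stable region

**Lemma 1** *There is $\rho\in(0,1)$ such that $w_t\to w^*$ almost surely on the event that $R_t\le\rho$ infinitely often.*

Appendix 1 proves this by the method of Robbins and Siegmund [11]. We fix $\rho$ from now on.

### 3.2 The step of a saturated neuron

Drop the time index, put $y=w^Tx$, and assume $r\ge1$ and $\rho\le R\le r$. By (2), the new weight vector has the component $r(1+X)$ along $u$, where

$$X=a(y)\,\varepsilon,\qquad a(y)=\frac{R}{r^3d_2(r)}\,y\varphi'(y).$$

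By (3), $a(y)\asymp Rye^{-y}$ for $y>0$. The orthogonal component has the length $Y=\mu|\varepsilon|\varphi'(y)\|(I-uu^T)x\|/d_1(r)$. Since $E\varphi'(y)\le C/r$,

$$r_{t+1}^2=r^2(1+X)^2+Y^2,\qquad E_tY\le C\mu_t. \tag{5}$$

Write the density of $X$ as $\sqrt{2/\pi}\,j(s)/r$, and define

$$v=\log R,\qquad p=p(u)=P\big(|z|>1\,\big|\,u^Tx=0\big).$$

**Lemma 2** *The following hold uniformly in $r$ and $u$.*

(a) $j(s)\le C/|s|$.

(b) *If $R\le R_0$ and $|1+s|\le\frac12$, then $j(s)\ge c(R_0)>0$.*

(c) *As $R\to\infty$, $\;|s|j(s)=1-p/2+O(1/v)$ for $|1+s|\le\frac12$.*

(d) *As $R\to\infty$, $\;\int_{|s|>b}j(s)\,ds=\log(R/b)+O(\log v)$ for $\frac12\le b\le R^{1/2}$.*

(e) $E|X|\le CR/r$ *and* $E\log(1+|X|)\le C\log^2(3+R)/r$.

See Appendix 2 for the proof. Part (c) gives the rate of near cancellations, and it is through this rate that the label distribution enters.

### 3.3 Test functions

For a bounded Lipschitz function $h$ define

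$$\mathcal Jh=\int\{h(R|1+s|)-h(R)\}\,j(s)\,ds,$$

so that $Eh(R|1+X|)-h(R)=\sqrt{2/\pi}\,\mathcal Jh/r$. For $0\le\alpha<1$ let

$$h_\alpha(R)=\frac{\log^\alpha(3+R)}{3+R}.$$

This function is decreasing and $Rh_\alpha(R)$ is increasing. Also $-Rh_\alpha'(R)\asymp h_\alpha(R)$ for $R\ge\rho$. Hence (4) gives, for large $t$ and $R=\mu_tr\ge\rho$,

$$c\,\frac{h_\alpha(R)}t\le h_\alpha(\mu_tr)-h_\alpha(\mu_{t-1}r)\le\frac{h_\alpha(R)}t. \tag{6}$$

**Lemma 3** *$\mathcal Jh_\alpha$ is bounded on bounded ranges of $R$. As $R\to\infty$, uniformly in $r$ and $u$,*

$$\mathcal Jh_\alpha=h_\alpha(R)\Big\{\frac{1-p-\alpha}{1+\alpha}\,v+O(\log v)\Big\}. \tag{7}$$

The calculation is in Appendix 3. The change of sign at $\alpha=1-p$ determines the critical rate.

## 4 The Critical Learning Rate

### 4.1 A series test

Let $p_*=\max_{\|u\|=1}p(u)$. Given $u^Tx=0$, the label is distributed as $\varphi(\beta g)+\xi$, with $\beta=\|(I-uu^T)w^*\|$. Since $P(|b+\xi|>1)$ increases with $|b|$, the probability $p(u)$ is a continuous increasing function of $\beta$. Therefore

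$$p_*=P(|z|>1)\quad(n\ge2),\qquad p_*=P(|\xi|>1)\quad(n=1).$$

In both cases $0<p_*<1$.

**Theorem 1** *Let $m=1$, and let the dimension, the teacher, the noise level $\sigma>0$ and the initial point be arbitrary. Almost surely, either $w_t\to w^*$ or $\liminf\mu_t\|w_t\|>0$. Moreover:*

(i) *If $\mathcal S(p_*)=\infty$, then $w_t\to w^*$ almost surely.*

(ii) *If $\mathcal S(p')<\infty$ for some $p'\in(0,p_*)$, then $\|w_t\|\to\infty$ with positive probability.*

The dichotomy is immediate from Lemma 1. When $\ell_t$ is a positive power of $\log t$ times a power of $\log\log t$, we have $\lambda_t\asymp\log\log t$. Evaluating the series gives Table 1, in which $\mu>0$ is arbitrary.

Table 1: Convergence of the single-layer algorithm

| Rate $\mu_t$ for large $t$ | Almost sure convergence |
|---|---|
| $\mu(\log t)^\gamma/t,\ \ 0\le\gamma<1$ | yes |
| $\mu\log t/\{t(\log\log t)^b\}$ | if and only if $b\ge p_*$ |
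| $\mu(\log t)^\gamma/t,\ \ \gamma\ge1$ | no |
| $\mu t^{-\delta},\ \ 1/2<\delta<1$ | no |

**Remark 1** *As $\sigma$ runs from $0$ to $\infty$, $p_*$ increases continuously from $0$ to $1$. Each schedule in the second row with $0<b<1$ thus has a critical noise level. The second moment of the update has the same cubic order on both sides of that level, so its order of growth does not determine the threshold.*

### 4.2 Convergence

**Proof of Theorem 1(i):** Put $\alpha=1-p_*$ and $q_t=q_t(p_*)$. Since $p\le p_*$, (7) gives for large $R$

$$(3+R)\,\mathcal J(h_\alpha+h_0)\ge(1-p_*)v-Cv^\alpha\log v .$$

The right side is nonnegative for $R\ge R_0$, say. Let $\chi(R)=(1-R/\rho)^+$. Then $\mathcal J\chi\ge0$ for $R\ge\rho$, and Lemma 2(b) gives $\mathcal J\chi\ge c$ on $[\rho,R_0]$. So for a large constant $K$, the function $h=h_\alpha+h_0+K\chi$ satisfies

$$\mathcal Jh\ge0\qquad\text{for all }R\ge\rho. \tag{8}$$

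With a constant $B$ to be chosen, define

$$U_t(r)=q_t\log(1+r/t)-B\,h(\mu_tr).$$

Let $t$ be large and $R_t>\rho$. Write $r=r_t$, $\omega=r/t$ and $\Lambda=\log(3+R_t)$. We bound the increment of $U_{t-1}(r_t)$ in three parts.

First, $U_t$ has Lipschitz constant at most $C_B\mu_t$. By (5),

$$E_tU_t(r_{t+1})-E_tU_t(r|1+X|)\le C_B\mu_t^2.$$

Second, by (8) and Lemma 2(e),

$$E_tU_t(r|1+X|)-U_t(r)\le q_tE_t\log(1+|X|)\le Cq_t\Lambda^2/r.$$

Third, by (6) and the monotonicity of $q_t$, $h_0$ and $\chi$,

$$U_t(r)-U_{t-1}(r)\le-\frac{q_t}t\,\frac{\omega}{1+\omega}-\frac{cB\Lambda^\alpha}{r\ell_t}.$$

Adding the three bounds, we get

$$E_tU_t(r_{t+1})-U_{t-1}(r_t)\le\frac{q_t}t\Big\{\frac{C\Lambda^2-cB\Lambda^\alpha\lambda_t^{2-\alpha}}{\omega}-\frac\omega{1+\omega}\Big\}+C_B\mu_t^2, \tag{9}$$

where $c$ and $C$ do not depend on $B$.

Note that $\Lambda\le\lambda_t+\log^+\omega$. Choose $\omega_0\ge1$ such that $4C\log^2\omega/\omega\le1/4$ for $\omega\ge\omega_0$. If $\omega\ge\omega_0$ and $\log\omega\ge\lambda_t$, the braces in (9) are at most $1/4-1/2$. Otherwise $\Lambda\le(2+\log\omega_0)\lambda_t$. For a large $B$ the numerator is then at most $-1$, and the braces are at most $-1/\omega-\omega/(1+\omega)\le-1$.

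In both cases the right side of (9) is at most $-q_t/(4t)+C_B\mu_t^2$. Fix a large $T$, and let $\tau$ be the first $t\ge T$ with $R_t\le\rho$. The functions $U_t$ are uniformly bounded below, so summation gives

$$E_T\sum_{T\le t<\tau}\frac{q_t}t<\infty .$$

As $\mathcal S(p_*)=\infty$, the time $\tau$ is finite almost surely. This holds for every large $T$, and Lemma 1 applies. Q.E.D.

### 4.3 Divergence

**Lemma 4** *Let $0<p'<p''<1$ and $\ell_t\to\infty$. Put $\alpha=1-p'$, $q_t=q_t(p')$ and*

$$\Phi_t(r)=q_t\big(\lambda_t-\log^+(r/t)\big)^+ .$$

*There are $B>0$ and $R_0\ge1$ such that $V_t(r)=h_\alpha(\mu_tr)+B\Phi_t(r)$ satisfies*

$$E\,V_t(r|1+X|)\le V_{t-1}(r)+Cq_t/t$$

*whenever $t$ is large, $R=\mu_tr\ge R_0$ and $p\ge p''$.*

Appendix 4 derives this from Lemmas 2 and 3.

**Proof of Theorem 1(ii):** Since $\mathcal S(p')<\infty$, we have $\ell_t\to\infty$. Fix $p''\in(p',p_*)$ and a maximizer $u_*$ of $p(u)$. Let $\angle$ denote the angle between lines. Choose $\eta>0$ such that $p(u)\ge p''$ when $\angle(u,u_*)\le2\eta$. For large $T$ and $R_1>R_0$, consider the event

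$$\mathcal E=\{R_T>R_1,\ \angle(u_T,u_*)<\eta\}.$$

It has positive probability. Indeed, whatever $w_{T-1}$ is, the line of $A^{-1}(w_{T-1})x_{T-1}$ is within $\eta/2$ of $u_*$ with positive probability. The step is a nondegenerate Gaussian multiple of this vector, and every sufficiently large multiple produces $\mathcal E$.

Condition on $\mathcal E$. Let $\tau$ be the first $t\ge T$ with $R_t<R_0$ or $\angle(u_t,u_*)>2\eta$. The function $V_t$ is nonincreasing, and $r_{t+1}\ge r_t|1+X|$. By Lemma 4, the process

$$V_{t-1}(r_t)+C\sum_{k\ge t}q_k/k$$

stopped at $\tau$ is a nonnegative supermartingale. If $R_\tau<R_0$, its value at $\tau$ is at least $h_\alpha(2R_0)$, by (4). Since $\Phi_t\le1/\ell_t$,

$$P(\tau<\infty,\ R_\tau<R_0\mid\mathcal E)\le\frac{h_\alpha(R_1)+B/\ell_{T-1}+C\sum_{k\ge T}q_k/k}{h_\alpha(2R_0)}. \tag{10}$$

If instead $\tau<\infty$ and $R_\tau\ge R_0$, the line of $w_t$ has turned through more than $\eta$. For $T\le t<\tau$ we then have $r_{t+1}\ge1/\mu_t$, and so

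$$\sin\angle(u_t,u_{t+1})=Y_t/r_{t+1}\le\mu_tY_t.$$

By (5) and Markov's inequality,

$$P(\tau<\infty,\ R_\tau\ge R_0\mid\mathcal E)\le\frac C\eta\sum_{t\ge T}\mu_t^2. \tag{11}$$

Both bounds tend to zero as $T,R_1\to\infty$. Thus, with positive probability, $\tau=\infty$ and $r_t\ge R_0/\mu_t$ for all $t\ge T$. Q.E.D.

### 4.4 Run-away in a committee machine

Let $e_1,\dots,e_m$ be coordinate vectors. Fix $\eta>0$ so small that $[u_1,\dots,u_m]$ has smallest singular value at least $1/2$ whenever

$$\angle(u_i,e_i)\le2\eta,\qquad i=1,\dots,m. \tag{12}$$

Define $r_i,R_i,y_i,X_i$ for the $i$-th neuron as in Section 3, using the residual $\varepsilon$ of the whole network. Put

$$Q=\sum_k\varphi'(y_k)(|y_k|+\|x\|).$$

The next lemma says that saturated neurons interact only weakly through $A^{-1}$.

**Lemma 5** *Assume (12), and let $r_{\min}=\min_ir_i$ be large. The $i$-th block of $A^{-1}\nabla f$ equals $A_{ii}^{-1}\varphi'(y_i)x+\Delta_i$, where*

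$$\|\Delta_i\|\le Cr_iQ,\qquad\|(I-u_iu_i^T)\Delta_i\|\le CQ. \tag{13}$$

*If $\rho\le R_i\le r_i$, then Lemmas 2–4 hold for $X_i$ with some $p\ge P(|\xi|>1)$, and*

$$E[|\varepsilon|Q]\le C/r_{\min},\qquad E\big[|\varepsilon|Q;\ |1+X_i|<\tfrac12\big]\le C/r_i. \tag{14}$$

Its proof is Appendix 5.

**Theorem 2** *Let $1\le m\le n$, and let $\theta_1$ have an everywhere positive density. If $\mathcal S(p')<\infty$ for some $p'<P(|\xi|>1)$, then with positive probability all $m$ weight vectors tend to infinity. This applies to the last two rows of Table 1, for every teacher and every $\sigma>0$.*

**Proof:** Take $V_t$ and $R_0$ from Lemma 4, with $p''=P(|\xi|>1)$. Suppose that $t$ is large, (12) holds, and every $R_i\ge R_0$. Then $r_{\min}\ge1/\mu_t$.

The function $V_t$ is nonincreasing and uniformly bounded, with $|V_t'(r)|\le C\min\{\mu_t,1/r\}$. Therefore

$$V_t(r_{i,t+1})-V_t(r_i|1+X_i|)\le C\mu_t|\varepsilon|\,\|\Delta_i\|\min\Big\{\mu_t,\frac1{r_i|1+X_i|}\Big\}.$$

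Use the first entry of the minimum when $|1+X_i|<1/2$, and the second otherwise. By (13) and (14), the expectation is at most $C\mu_t^2$. The same estimates show that the component of the step orthogonal to $u_i$ has expected length at most $C\mu_t$.

Now stop when (12) fails or some $R_i<R_0$. The bounds (10) and (11) hold for each neuron, with $C\sum_{k\ge T}\mu_k^2$ added to the numerator of (10). By a union bound, it remains to show that for all large $T$ and $R_1$, the event

$$\{\mu_Tr_{i,T}>R_1,\ \angle(u_{i,T},e_i)<\eta\ \text{ for all }i\}$$

has positive probability.

Take $w_i^0=be_i$ and $x^0=(e_1+\dots+e_m)/b$. By (2) and (13), the $i$-th block of $A^{-1}\nabla f$ at $(\theta^0,x^0)$ is

$$\frac{\varphi'(1)}{b\,d_2(b)}\,e_i+O(b),$$

and the first term has order $b^2$. Fix a large $b$. On a small neighborhood of $(\theta^0,x^0)$, this block is bounded away from zero and is within the angle $\eta/2$ of $e_i$.

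Every step can be arbitrarily short. So with positive probability $\theta_1,\dots,\theta_{T-1}$ stay near $\theta^0$, the input $x_{T-1}$ is near $x^0$, and $\xi_{T-1}$ is large enough to produce the required event. Q.E.D.

## 5 Efficiency in Distribution vs. Efficiency in Mean Square

In [1] and [13, equations (8) and (53)], efficiency is expressed in the mean square form $E\|\theta_t-\theta^*\|^2\approx\mathrm{Tr}(G^{-1}(\theta^*))/t$. For the algorithm (1) this form fails even when convergence is almost sure.

**Theorem 3** (i) *If $m=1$ and $t\mu_t\to1$, then from every initial point $\sqrt t\,(w_t-w^*)$ converges in distribution to $N(0,G^{-1}(w^*))$.*

(ii) *For every $m\le n$, every regular initial point and every schedule of Section 2.3,*

$$E\|\theta_t-\theta^*\|^2\ge\exp\{(3/2)^t\}\qquad\text{for all large }t.$$

**Proof:** (i) We use the following case of Fabian's theorem [4, Theorem 2.2]. Let

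$$D_{t+1}=(I-\Gamma_t/t)D_t+N_t/t,$$

where $\Gamma_t$ and $N_{t-1}$ are known at time $t$. Suppose that $E_tN_t=0$ and $E_t\|N_t\|^4\le C$, and that $\Gamma_t\to I$ and $E_tN_tN_t^T\to\Sigma$ almost surely. Then $\sqrt t\,D_t$ converges in distribution to $N(0,\Sigma)$.

In the notation of Appendix 1, $w_t-w^*$ satisfies this recursion with

$$\Gamma_t=\ell_tA^{-1}(w_t)M(w_t),\qquad N_t=\ell_t\{H_t-\bar H(w_t)\}.$$

By Theorem 1(i) and continuity, the two limits hold with $\Sigma=\sigma^2A^{-1}(w^*)$. To obtain the fourth moment bound, run a second recursion from time $T$, with the same initial value and the same $\Gamma_t$, and with $N_t$ multiplied by $1\{\|w_t-w^*\|\le1\}$. Fabian's theorem applies to it. It agrees with $w_t-w^*$ for all $t\ge T$ on an event whose probability tends to one as $T\to\infty$.

(ii) By (2), $A(\theta)$ has an eigenvalue at most $d_2(\max_ir_i)$. Keeping only the variance due to $\xi_t$, we get

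$$E_t\|\theta_{t+1}\|^2\ge\mu_t^2\sigma^2\,\mathrm{Tr}A^{-1}(\theta_t)\ge ct^{-2}\|\theta_t\|^3 .$$

For every $K$ the event $\mathcal E=\{\|\theta_2\|>K\}$ has positive probability. By Jensen's inequality, $s_t=E[\|\theta_t\|^2\mid\mathcal E]$ satisfies $s_{t+1}\ge ct^{-2}s_t^{3/2}$ for $t\ge2$. Taking logarithms and summing gives

$$(2/3)^t\log s_t\ge\tfrac49\log K^2-C.$$

For large $K$ the right side exceeds $2$. Hence $E\|\theta_t\|^2\ge P(\mathcal E)\exp\{2(3/2)^t\}$, and the claim follows. Q.E.D.

**Remark 2** *Part (ii) follows the idea by which Hutzenthaler, Jentzen and Kloeden [6] proved moment explosion for Euler schemes. In the setting of part (i), the explosion is carried by runs of vanishing probability. It is therefore consistent with the single-layer simulations in [13].*

**Remark 3** *Run-away is prevented by a state-dependent rate, a device studied in [7]. For $m=1$, replace $\mu_t$ by $\min\{\mu_t,\sqrt{\mu_t}/r_t\}$. Then $R_t\le\sqrt{\mu_t}$, so for large $T$ the supermartingale in Appendix 1 is never stopped. The weights stay bounded, the cap is eventually inactive, and $w_t\to w^*$ almost surely for every schedule of Section 2.3.*

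## 6 Conclusions

The Robbins–Monro conditions do not ensure the convergence of natural gradient learning, even for one neuron whose loss has a single stationary point. The rate $1/t$ does give global convergence and the Cramér–Rao limit law. Its margin of safety is the factor $\log t/(\log\log t)^{p_*}$, whose exponent is set by the labels that the sigmoid cannot reach.

Two questions remain open. Theorem 1 does not decide the schedules with $\mathcal S(p_*)<\infty$ and $\mathcal S(p)=\infty$ for all $p<p_*$. For $m\ge2$ we have proved only run-away and moment explosion, and a convergence theorem would also have to deal with singular points and local minima.

## 7 Appendix

**Appendix 1** *Proof of Lemma 1:*

Let $H=\varepsilon A^{-1}(w)\varphi'(y)x$, $\bar H(w)=EH$, and $L(w)=\frac12E\{\varphi(w^Tx)-\varphi(w^{*T}x)\}^2$. Then $\bar H=-A^{-1}\nabla L$ and $\nabla L=M(w)(w-w^*)$, where

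$$M(w)=E\Big[\varphi'(w^Tx)\int_0^1\varphi'\big((sw+(1-s)w^*)^Tx\big)\,ds\;xx^T\Big].$$

This matrix is continuous and positive definite, and $M(w^*)=A(w^*)$. The Hessian of $L$ is bounded.

Since $\varphi$ is odd and Lipschitz, $|E[\varphi(w^{*T}x)\mid y]|\le C|y|/r$. Hence there is $r_0>\|w^*\|$ such that, for $r\ge r_0$,

$$w^T\bar H=\frac{E[\{\varphi(w^{*T}x)-\varphi(y)\}y\varphi'(y)]}{d_2(r)}\le\frac{Cr^{-2}-cr^{-1}}{d_2(r)}\le-cr^2 .$$

Put $W=L+\{(r-r_0)^+\}^2$. Its gradient is Lipschitz, and $W\asymp\|w-w^*\|^2$. Both summands are nonincreasing along $\bar H$. Using the first on a large ball and the second outside it, we get $\nabla W^T\bar H\le-cW$. Also $E\|H\|^2\le C\,\mathrm{Tr}A^{-1}\le C(1+rW)$. Therefore

$$E_tW(w_{t+1})\le(1-c\mu_t+C\mu_tR_t)W(w_t)+C\mu_t^2 .$$

Choose $\rho_1\in(0,1)$ with $C\rho_1\le c/2$. Let $\tau$ be the first $t\ge T$ with $R_t>\rho_1$. The process

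$$W(w_t)+\frac c2\sum_{T\le k<t}\mu_kW(w_k)+C\sum_{k\ge t}\mu_k^2$$

stopped at $\tau$ is a nonnegative supermartingale. On $\{\tau=\infty\}$, its convergence and $\sum\mu_k=\infty$ force $W(w_t)\to0$.

On $\{\tau<\infty\}$ we have $W(w_\tau)\ge c(\rho_1/\mu_T)^2$ if $T$ is large. So when $R_T\le\rho$, the conditional probability of $\{\tau<\infty\}$ is at most $C(\mu_T^2+\rho^2)/\rho_1^2$. This is below $1/2$ for small $\rho$ and large $T$. On the event in the lemma, the conditional probability of $\{w_t\to w^*\}$ is thus at least $1/2$ infinitely often. Lévy's zero–one law finishes the proof. Q.E.D.

**Appendix 2** *Proof of Lemma 2:*

Let $\psi_y$ be the density of $\varepsilon$ given $y$. Let $\psi$ be the density of $z-1$ given $u^Tx=0$. Put $k_y(\zeta)=|\zeta|\psi_y(\zeta)$ and $k(\zeta)=|\zeta|\psi(\zeta)$. We use only three properties of the residual.

(P1) The pairs $(y,\varepsilon)$ and $(-y,-\varepsilon)$ have the same law.

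(P2) The densities $\psi_y$ and $\psi$ are mixtures of $N(b,\sigma^2)$ densities with $|b|\le2m$.

(P3) $\int_{-\infty}^0\psi=1-p/2$, and $\sup_\zeta|k_y(\zeta)-k(\zeta)|\le C(y/r+e^{-y})$ for $y>0$.

The first two are clear. The identity in (P3) holds because $z$ is symmetric given $u^Tx=0$. For the inequality, write $x=(y/r)u+x'$. Given $x'$, the means of the two Gaussian components differ by at most $C(y/r+e^{-y})$.

By (P1),

$$|s|\,j(s)=\int_0^\infty e^{-y^2/2r^2}\,k_y\big(s/a(y)\big)\,dy. \tag{15}$$

By (P2), $k_y(\zeta)\le C\min\{|\zeta|,1/|\zeta|\}$.

(a) We have $(\log a)'=1/y-\tanh(y/2)$, whose absolute value exceeds $1/2$ on $(0,1]$ and on $[3,\infty)$. Taking $\log a$ as the variable on these two intervals gives

$$\int_0^\infty\min\Big\{\frac{a(y)}{|s|},\frac{|s|}{a(y)}\Big\}\,dy\le C, \tag{16}$$

which proves (a).

(b) For $\rho\le R\le R_0$, the integrand in (15) is bounded below on $[1,3]$.

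(c) On $[R^{-1/2},v/2]$ we have $a\ge cR^{1/2}$. The integral of $a$ over $[2v,\infty)$ is $O(v/R)$. So the range outside $[v/2,2v]$ contributes $O(vR^{-1/2})$ to (15).

Inside $[v/2,2v]$, by (P3) and $r\ge R$, we may replace the integrand by $k(s/a(y))$ with a total error $O(vR^{-1/2})$. Substitute $\zeta=s/a(y)<0$. Then $d\zeta/\zeta=(1+O(1/v))\,dy$, and the range of $|\zeta|$ contains $[R^{-1/3},R^{1/3}]$. The integral is therefore $\int_{-\infty}^0\psi+O(1/v)$.

(d) The quantity equals

$$\int_0^\infty e^{-y^2/2r^2}P\big(a(y)|\varepsilon|>b\mid y\big)\,dy.$$

By (P2), the probability lies between $1-Cb/a$ and $\min\{1,Ca/b\}$. Put $l=\log(R/b)\in[v/2,v+1]$. Integrating the lower bound over $[1,l]$ gives $l-O(1)$. The upper bound integrates to $O(1)$ beyond $l+2\log v$.

(e) The first bound follows from $\int_0^\infty a\le CR$. For the second, Jensen's inequality given $y$ yields

$$E\log(1+|X|)\le\frac Cr\int_0^\infty\log(1+CRe^{-y/2})\,dy\le\frac{C\log^2(3+R)}r .$$

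Q.E.D.

**Appendix 3** *Proof of Lemma 3:*

Write $h=h_\alpha$. Since $h$ is Lipschitz, Lemma 2(e) gives $|\mathcal Jh|\le CR^2$. For large $R$, split $\mathcal Jh$ into four parts.

1. On $|s|\le1/2$ we have $|h(R|1+s|)-h(R)|\le C|s|h(R)$. By Lemma 2(a), this range contributes $O(h(R))$.

2. By Lemma 2(d), the term $-h(R)$ on $|s|>1/2$ contributes $-h(R)\{v+O(\log v)\}$.

3. Where $|s|>1/2$ and $|1+s|>1/2$, we have $h(R|1+s|)\le Ch(R)|1+s|^{-1/2}$. By Lemma 2(a), this term contributes $O(h(R))$.

4. Where $b=1+s$ satisfies $|b|\le1/2$, Lemma 2(c) gives $j=1-p/2+O(|b|+1/v)$. Here $|b|\,h(R|b|)\le Ch(R)$, and
$$\int_{-1/2}^{1/2}h(R|b|)\,db=\frac2R\cdot\frac{\log^{1+\alpha}(3+R/2)-\log^{1+\alpha}3}{1+\alpha}=h(R)\Big\{\frac{2v}{1+\alpha}+O(1)\Big\}.$$
So this term contributes $h(R)\{(2-p)v/(1+\alpha)+O(1)\}$.

The sum of the four parts is (7). Q.E.D.

**Appendix 4** *Proof of Lemma 4:*

Since $1-p-\alpha\le p'-p''<0$, (6) and (7) provide $R_0$ such that, for $R\ge R_0$,

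$$Eh_\alpha(R|1+X|)-h_\alpha(\mu_{t-1}r)\le h_\alpha(R)\Big(\frac1t-\frac1r\Big).$$

Since $R=\ell_tr/t$, the right side is at most

$$\begin{cases}0,& r\le t,\\ Cq_t\lambda_t^2/r,& t<r<t\lambda_t^2,\\ h_\alpha(\ell_t\lambda_t^2)/t\le Cq_t/t,& r\ge t\lambda_t^2.\end{cases} \tag{17}$$

The term $\Phi_t$ will compensate for the middle range.

Because $q_t\le q_{t-1}$ and $\lambda_t-\lambda_{t-1}\le\log\frac t{t-1}$, we have $\Phi_t(r)-\Phi_{t-1}(r)\le4q_t/t$.

If $r\le t$, then $\Phi_t(r)$ is the maximum of $\Phi_t$, and the step cannot increase it. If $r>t$, Lemma 2(a) bounds the expected positive part of the change by

$$q_t\,E\log^+\frac1{|1+X|}\le\frac{Cq_t}r\int_{-2}^0\frac{-\log|1+s|}{|s|}\,ds\le\frac{Cq_t}t .$$

Finally let $t<r<t\lambda_t^2$, with $t$ large. Then $\lambda_t-\log(r/t)\ge\lambda_t/2$. On the event $|X|>R^{1/2}$ we have $|1+X|\ge\ell_t^{1/2}-1\ge e^{\lambda_t/3}$, so $\Phi_t$ falls by at least $q_t\lambda_t/3$. By Lemma 2(d), this event has probability at least $c\lambda_t/r$. Hence

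$$E\Phi_t(r|1+X|)-\Phi_{t-1}(r)\le Cq_t/t-cq_t\lambda_t^2/r .$$

For large $B$, this cancels the middle line of (17). Q.E.D.

**Appendix 5** *Proof of Lemma 5:*

Put $g_i=r_i^{-1/2}A_{ii}^{-1/2}\varphi'(y_i)x$. By (2) and (3),

$$\|g_i\|\le C\varphi'(y_i)(|y_i|+\|x\|)\le Ce^{-|y_i|/2}(1+\|x\|).$$

Under the measure $(1+\|x\|)^2dP$, the variable $u_i^Tx$ has a uniformly bounded density. By (12), so does each pair $(u_i^Tx,u_k^Tx)$ with $i\ne k$. This gives the first bound in (14), and also $\|Eg_ig_k^T\|\le C/(r_ir_k)$ for $i\ne k$.

Let $D=\mathrm{diag}(A_{ii})$ and $S=\mathrm{diag}(r_i^{-1/2}I)$. We have shown that $D^{-1/2}AD^{-1/2}=I+SKS$ with $\|K\|\le C$. The inverse of this matrix is $I-SK'S$, where $K'=K(I+S^2K)^{-1}$ is bounded for large $r_{\min}$. Thus

$$\Delta_i=-r_i^{-1/2}A_{ii}^{-1/2}\sum_kK'_{ik}\,g_k,$$

and (13) follows from (2) and (3).

Given $x$, we have

$$E\big[|\varepsilon|;\ \tfrac12<|a\varepsilon|<\tfrac32\big]\le C\min\{|a|,1/|a|\},\qquad a=a(y_i).$$

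Since $Q\le C(1+\|x\|)$, the density bound and (16) give the second bound in (14).

For Lemmas 2–4 it suffices to verify (P1)–(P3). As in [13, Section 3.3], take a dual vector $\tilde u_i$ with $u_k^T\tilde u_i=\delta_{ik}$ and $\|\tilde u_i\|\le2$. Given $y_i=y>0$, write $x=(y/r_i)\tilde u_i+x'$. Then $x'$ is Gaussian on $u_i^\perp$, with identity covariance and a mean of size $O(y/r_i)$. The other student neurons depend on $x'$ alone, so

$$\varepsilon=F(x')-1+\xi+O(y/r_i+e^{-y}),\qquad F(x')=f(x';\theta^*)-\sum_{k\ne i}\varphi(w_k^Tx'),$$

where the error term does not involve $\xi$. Centering $x'$ changes its law by $O(y/r_i)$ in total variation.

Let $\psi$ be the density of $F(x')-1+\xi$ for centered $x'$. Properties (P1) and (P2) are immediate. Since $F$ is odd, (P3) holds with $p=P(|F(x')+\xi|>1)\ge P(|\xi|>1)$. Q.E.D.
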